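# A SHARP THRESHOLD FOR PATH CONNECTEDNESS OF ROBUST NASH EQUILIBRIUM SETS UNDER THE MINKOWSKI DIFFERENCE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapoor, Ahmad and Sharma state that the robust Nash equilibria of a vector-valued game form a path connected set when the set-valued losses are strictly natural quasi-convex in the whole strategy profile. We show that this is false, and we determine how well conditioned the losses must be to guarantee the conclusion. We consider continuous compact-valued losses on compact convex strategy sets in a Hilbert space. They satisfy a two-sided convexity inequality which extends a bound $\kappa$ on the condition number of a strongly convex function. For $n\ge2$ players, put $\kappa_n=(\sqrt n+1)/(\sqrt n-1)$. If $\kappa<\kappa_n$, the equilibrium set is an absolute retract. If $\kappa=\kappa_n$, it is connected but need not be path connected. If $\kappa>\kappa_n$, the equilibrium sets that occur are, up to homeomorphism, exactly the nonempty Polish spaces. For network games with player-dependent condition numbers, the same trichotomy is governed by a spectral radius.

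**Keywords.** Absolute retract; Condition number; Minkowski difference; Path connectedness; Robust Nash equilibrium.

## 1. Introduction

In a game under uncertainty, a strategy profile gives each player a set of possible losses. A player who compares these sets by a set order relation has to solve a set optimization problem. Crespi, Kuroiwa and Rocca [4] studied robust Nash equilibria of vector-valued games from this point of view.

Han, Wang and Huang [7] investigated the arcwise connectedness of solution sets in set optimization for the lower set less relation. Kapoor, Ahmad and Sharma [9] treated the partial order of Karaman et al. [10], which is defined by the Minkowski difference. In [9, Theorem 5.1], they also stated without proof that the set of robust Nash equilibria is path connected. The distinctive hypothesis of that statement is that each loss is strictly natural quasi-convex in the *whole* profile, and not only in the player's own strategy. Example 2.1 below shows that this is not enough. It is then natural to ask whether a quantitative form of joint convexity suffices, and where the limit lies.

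We answer this question for losses satisfying a two-sided convexity inequality with a parameter $\rho\in(0,1)$. For a real function with condition number $\kappa$, the parameter is $\rho=(\kappa-1)/(\kappa+1)$. The losses are continuous and compact-valued, and the strategy sets are compact convex subsets of a Hilbert space. If player $\alpha$ has parameter $\rho_\alpha$, the decisive quantity is
$$r=\rho_1^2+\dots+\rho_n^2 .$$
For $r<1$, the equilibrium set is an absolute retract, and hence contractible and path connected. For $r=1$, it is connected, but path connectedness can fail. For $r>1$, every nonempty Polish space occurs. The examples that prove this have quadratic losses in every scenario. When the players interact through a network, $r$ is replaced by a spectral radius.

For real-valued games, the closest positive results are the uniqueness theorem of Rosen [16] and the matrix and network conditions of Scutari et al. [18] and Parise and Ozdaglar [13]. We use their variational inequality approach, including Rosen's weights. When all parameters equal $\rho$, inserting separate bounds on the blocks of the Hessians into the P-matrix test of [18] gives the condition $\rho<1/n$, whereas the true threshold is $1/\sqrt n$. Scalarization of vector-valued games goes back to Shapley [19], and Borm et al. [3] studied equilibrium sets of finite multicriteria games. In our setting, an equilibrium is obtained only as an approximate solution of scalarized games, and the equilibrium set need not be closed. This is the main difficulty when $r=1$.

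On the negative side, Robbins [15] showed that every nonempty closed subset of a Euclidean ball is a fixed point set. Datta [5] and Balkenborg and Vermeulen [1] proved universality theorems for finite games, whose equilibrium sets are semialgebraic. Our results locate the exact degree of joint convexity at which universality begins.

Section 2 contains the definitions and the counterexample. In Section 3, we introduce the two-sided convexity condition and characterize equilibria by a gap function. Section 4 proves the positive results, and Section 5 shows that they are sharp. Section 6 gives the conclusions.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, $Y\ne\{0\}$ is a real normed space, and $C\subseteq Y$ is a closed convex pointed cone with nonempty interior and dual cone $C^*$. For nonempty compact sets $A,A'\subseteq Y$, the relations $\preceq_C^{ml}$ and $\prec_C^{ml}$ of [10] can be written as
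$$A\preceq A'\iff A'-c\subseteq A\ \text{ for some }c\in C,$$
$$A\prec A'\iff A'-c\subseteq A\ \text{ for some }c\in\operatorname{int}C .$$
We often use the following fact for a nonempty bounded set $A$:
$$A+v\subseteq A\ \Longrightarrow\ v=0. \tag{2.1}$$

**Definition 2.1.** [9] A set-valued map $F$ on a convex set is *strictly natural $ml$-type $C$-quasi-convex* if, whenever $x\ne y$ and $t\in(0,1)$, some $\lambda\in[0,1]$ satisfies
$$F(tx+(1-t)y)\prec\lambda F(x)+(1-\lambda)F(y).$$
It is *strictly $ml$-type $C$-convex* if one can always take $\lambda=t$.

A *game* has players $\alpha\in\Lambda=\{1,\dots,n\}$, nonempty compact convex strategy sets $Z_\alpha\subseteq X$, a set $U$ of scenarios, and losses $g_\alpha:S\times U\to Y$, where $S=\prod_\alpha Z_\alpha$. We always assume that the maps $F_\alpha(z):=g_\alpha(z,U)$ have nonempty compact values and are continuous, or equivalently, continuous in the Hausdorff metric. The profile obtained from $z$ by replacing $z_\alpha$ with $y$ is written $(y,z_{-\alpha})$.

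**Definition 2.2.** [9] A profile $z\in S$ is a *(robust Nash) equilibrium* if there are no $\alpha\in\Lambda$ and $y\in Z_\alpha$ with $F_\alpha(y,z_{-\alpha})\preceq F_\alpha(z)$ and $F_\alpha(y,z_{-\alpha})\ne F_\alpha(z)$. It is a *weak equilibrium* if there are no $\alpha$ and $y$ with $F_\alpha(y,z_{-\alpha})\prec F_\alpha(z)$. The set of equilibria is denoted by $E$.

The only further hypothesis of [9, Theorem 5.1] is that each $F_\alpha$ is strictly natural $ml$-type $C$-quasi-convex on $S$.

**Example 2.1.** Let $Z_1=Z_2=[-1,1]$, $Y=\mathbb R$ and $C=\mathbb R_+$. Take a single scenario and
$$g_1(z)=(z_1-2z_2)^2+z_2^2,\qquad g_2(z)=(z_2-2z_1)^2+z_1^2 .$$
Both losses are strictly convex on $S$. A best response is the projection onto $[-1,1]$ of twice the other player's strategy. Hence $E=\{(-1,-1),(0,0),(1,1)\}$, which disproves [9, Theorem 5.1].

Part (a) of the next lemma follows the argument of [9, Proposition 3.6].

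**Lemma 2.1.** *Suppose that all maps $F_\alpha(\cdot,z_{-\alpha})$ are strictly natural $ml$-type $C$-quasi-convex.*

(a) *For $z\in S$ and $\alpha\in\Lambda$, the following are equivalent:*

- (i) *$F_\alpha(y,z_{-\alpha})\prec F_\alpha(z)$ for some $y\in Z_\alpha$;*
- (ii) *$F_\alpha(y,z_{-\alpha})\preceq F_\alpha(z)$ and $F_\alpha(y,z_{-\alpha})\ne F_\alpha(z)$ for some $y\in Z_\alpha$;*
- (iii) *$F_\alpha(y,z_{-\alpha})\preceq F_\alpha(z)$ for some $y\in Z_\alpha\setminus\{z_\alpha\}$.*

*In this case we say that player $\alpha$ can improve at $z$. In particular, equilibria and weak equilibria coincide.*

(b) *$E$ is a nonempty $G_\delta$ subset of $S$, and hence a Polish space. If the values of each $F_\alpha$ are translates of one another, then $E$ is compact.*

*Proof.* (a) By (2.1), (i) implies (ii), and clearly (ii) implies (iii). Suppose that $F_\alpha(z)-c\subseteq F_\alpha(y,z_{-\alpha})$ with $c\in C$ and $y\ne z_\alpha$. For some $\lambda\in[0,1]$ and $c'\in\operatorname{int}C$,
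$$F_\alpha\big(\tfrac12(y+z_\alpha),z_{-\alpha}\big)\supseteq\lambda F_\alpha(y,z_{-\alpha})+(1-\lambda)F_\alpha(z)-c'\supseteq F_\alpha(z)-\lambda c-c'.$$
This gives (i).

(b) Fix $l\in C^*\setminus\{0\}$. If $A\prec A'$, then $\min_Al<\min_{A'}l$. Thus the continuous function $z\mapsto\min_{F_\alpha(z)}l$ is strictly quasi-convex in $z_\alpha$. The best response map of these functions is therefore single-valued and continuous. By Schauder's theorem it has a fixed point, and this point is a weak equilibrium.

The relation $F_\alpha(z')\preceq F_\alpha(z)$ is closed in $S\times S$, because $F_\alpha$ is continuous and the translations involved lie in the compact set $C\cap(F_\alpha(S)-F_\alpha(S))$. Hence the profiles at which (iii) holds with $\|y-z_\alpha\|\ge1/k$ form a compact set. The union of these sets over $\alpha$ and $k$ is $S\setminus E$.

Finally, if $F_\alpha(z)=f_\alpha(z)+K_\alpha$, then $f_\alpha$ is continuous. By (2.1), the relation in (i) becomes $f_\alpha(z)-f_\alpha(y,z_{-\alpha})\in\operatorname{int}C$. This is an open condition, so $E$ is closed. □

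**Remark 2.1.** Section 2 of [9] assumes that the Minkowski difference of any two values of the objective is nonempty. By (2.1), this forces the values to be translates of one another. We do not make this assumption. All our single-valued examples satisfy it, and by Lemma 2.1(b) the examples with noncompact $E$ cannot.

We need two topological results.

**Theorem 2.1.** [6, 8] *Let $T$ be a nonempty separable metrizable space and $W$ a convex subset of a separable normed space. Suppose that, for every open cover $\mathcal U$ of $T$, the identity of $T$ is homotopic to a composition of continuous maps $T\to W\to T$, by a homotopy each of whose tracks lies in a member of $\mathcal U$. Then $T$ is an absolute retract.*

Indeed, $W$ is an absolute retract by Dugundji's theorem, so $T$ is an absolute neighbourhood retract by Hanner's domination theorem. It is also contractible, and hence an absolute retract.

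The next lemma is standard in vector optimization; compare [12].

**Lemma 2.2.** *A set-valued map from a connected space into a compact space, with closed graph and nonempty connected values, has connected graph and connected range.*

*Proof.* The projection of the graph onto the domain is a closed surjection with connected fibres. □

## 3. Pinched Convexity for Set-valued Maps

**Definition 3.1.** Let $D$ be a convex subset of a Hilbert space and let $\rho\in(0,1)$. A map $F:D\rightrightarrows Y$ with nonempty compact values is *$\rho$-pinched* if there is a compact convex set $B\subseteq Y$ meeting $-\operatorname{int}C$ such that, for all $x,y\in D$ and $t\in[0,1]$,
$$A+(1+\rho)qB\ \preceq\ F(tx+(1-t)y)\ \preceq\ A+(1-\rho)qB, \tag{3.1}$$
where $A=tF(x)+(1-t)F(y)$ and $q=\frac12t(1-t)\|x-y\|^2$.

The second relation shows that $F$ is strictly $ml$-type $C$-convex. Taking $x=y$ in it and using (2.1) shows that the values of $F$ are convex.

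**Example 3.1.** Let $Y=\mathbb R$, $C=\mathbb R_+$, $F=\{f\}$ and $B=\{-1\}$. Then (3.1) reads
$$(1-\rho)q\le tf(x)+(1-t)f(y)-f(tx+(1-t)y)\le(1+\rho)q. \tag{3.2}$$
After rescaling $B$, we see that a function whose Hessian lies between $\mu I$ and $\kappa\mu I$, with $\mu>0$ and $\kappa>1$, is $\rho$-pinched for $\rho=(\kappa-1)/(\kappa+1)$.

**Example 3.2.** Let $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. Suppose that every component of $f:D\to Y$ satisfies (3.2).

(a) Let $P$ have nonempty compact convex values and satisfy $P(tx+(1-t)y)=tP(x)+(1-t)P(y)$. Then $f+P$ is $\rho$-pinched with $B=\{-e\}$.

(b) Let $\mathbb B$ be the closed unit ball. If $b\ge0$ and $-b$ satisfies (3.2), then $f+b\,\mathbb B$ is $\rho$-pinched with $B=\mathbb B-e$.

A *network* is a family $N=(N_\alpha)$ with $\alpha\in N_\alpha\subseteq\Lambda$. We write
$$\langle x,y\rangle_\alpha=\sum_{\beta\in N_\alpha}\langle x_\beta,y_\beta\rangle,\qquad |x|_\alpha^2=\langle x,x\rangle_\alpha .$$

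**Definition 3.2.** Let $N$ be a network and let $\rho=(\rho_\alpha)\in(0,1)^n$. The class $\mathcal G(N,\rho)$ consists of the games in which each $F_\alpha$ depends only on $(z_\beta)_{\beta\in N_\alpha}$ and is $\rho_\alpha$-pinched in these variables for the norm $|\cdot|_\alpha$. We denote by $r=r(N,\rho)$ the spectral radius of the matrix $M$ given by
$$M_{\alpha\beta}=\begin{cases}\rho_\alpha^2,&\beta\in N_\alpha,\\ 0,&\beta\notin N_\alpha.\end{cases}$$

For the complete network $N_\alpha=\Lambda$, we have $r=\sum_\alpha\rho_\alpha^2$, and every game in the class satisfies the hypotheses listed in [9, Theorem 5.1]. For other networks, those hypotheses hold after adding $\sum_{\beta\notin N_\alpha}\|z_\beta\|^2c$ to $g_\alpha$, where $c\in\operatorname{int}C$. This does not change $E$.

Let $\mathcal L$ be the convex cone of functionals on nonempty compact sets of the form
$$\varphi(A)=\sum_{i=1}^k\min_Al_i,\qquad k\in\mathbb N,\quad l_i\in Y^*,\quad l_1+\dots+l_k\in C^*.$$
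They are additive and positively homogeneous for the Minkowski operations. The next lemma is a cone version of the classical dual criteria for translative containment; compare [11].

**Lemma 3.1.** *For nonempty compact convex sets $A,A'\subseteq Y$, we have $A\preceq A'$ if and only if $\varphi(A)\le\varphi(A')$ for all $\varphi\in\mathcal L$.*

*Proof.* If $A'-c\subseteq A$ with $c\in C$, then $\varphi(A)\le\varphi(A')-\sum_il_i(c)\le\varphi(A')$.

If $A\not\preceq A'$, then $C\cap\bigcap_{a\in A'}(a-A)=\emptyset$. By compactness, finitely many $a_1,\dots,a_k\in A'$ already give an empty intersection. Strictly separate the compact convex set $\prod_i(a_i-A)$ from the closed convex cone $\{(c,\dots,c):c\in C\}$ in $Y^k$. We obtain $l_i\in Y^*$ with $\sum_il_i\in C^*$ and $\sum_il_i(a_i)<\sum_i\min_Al_i$. The corresponding $\varphi$ satisfies $\varphi(A')<\varphi(A)$. □

For the rest of this section, fix a game in $\mathcal G(N,\rho)$, and let $B_\alpha$ be the set in (3.1) for $F_\alpha$. We have $\varphi(B_\alpha)\le0$ for all $\varphi\in\mathcal L$, and $\min_{B_\alpha}l<0$ for $l\in C^*\setminus\{0\}$. Hence
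$$W_\alpha=\{\varphi\circ F_\alpha:\ \varphi\in\mathcal L,\ \varphi(B_\alpha)=-1\}$$
is a nonempty convex set of continuous functions on $S$. Applying $\varphi$ to (3.1) shows that each of them satisfies (3.2) with $\rho_\alpha$ and $q=\frac12t(1-t)|x-y|_\alpha^2$. For $w\in W_\alpha$, put
$$R_\alpha(w,z)=w(z)-\min_{y\in Z_\alpha}w(y,z_{-\alpha}).$$

**Proposition 3.1.** *Player $\alpha$ cannot improve at $z$ if and only if $\inf_{w\in W_\alpha}R_\alpha(w,z)=0$.*

*Proof.* Write $F(y)=F_\alpha(y,z_{-\alpha})$. Suppose that $F(y)\preceq F(z_\alpha)$ with $y\ne z_\alpha$. Then $w(y,z_{-\alpha})\le w(z)$ for all $w\in W_\alpha$, and (3.2) with $t=\frac12$ gives
$$R_\alpha(w,z)\ge\tfrac18(1-\rho_\alpha)\|y-z_\alpha\|^2 .$$

Conversely, suppose that $\alpha$ cannot improve. Fix $\varepsilon>0$ and $\varphi_0\in\mathcal L$ with $\varphi_0(B_\alpha)=-1$, and put
$$u_0(y)=\varphi_0(F(y))-\varphi_0(F(z_\alpha))+\varepsilon .$$
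The compact set $\{u_0\le0\}$ does not contain $z_\alpha$, so $F(y)\not\preceq F(z_\alpha)$ on this set. By Lemma 3.1 and compactness, there are $\varphi_1,\dots,\varphi_k\in\mathcal L$ such that the functions $u_i(y)=\varphi_i(F(y))-\varphi_i(F(z_\alpha))$ satisfy $\max_{0\le i\le k}u_i>0$ on $Z_\alpha$.

All $u_i$ are convex and continuous. By the minimax theorem, some convex combination $\sum_i\mu_iu_i$ is positive on $Z_\alpha$. Evaluating at $z_\alpha$ gives $\mu_0>0$. The functional $\varphi=\varphi_0+\sum_{i\ge1}(\mu_i/\mu_0)\varphi_i$ therefore satisfies
$$m:=-\varphi(B_\alpha)\ge1,\qquad\varphi(F(y))>\varphi(F(z_\alpha))-\varepsilon\quad(y\in Z_\alpha).$$
Thus $w=m^{-1}\varphi\circ F_\alpha$ belongs to $W_\alpha$, and $R_\alpha(w,z)\le\varepsilon$. □

Since $S$ may have empty interior, we construct derivatives directly. Let $H$ be the linear span of $S-S$.

**Lemma 3.2.** *Let $w\in W_\alpha$. For each $x\in S$, there is a unique linear functional $Dw(x)$ on $H$, possibly unbounded, such that*
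$$0\le\frac{w(x+tv)-w(x)}t-Dw(x)v\le t|v|_\alpha^2\qquad(x+v\in S,\ 0<t\le1). \tag{3.3}$$
*Moreover, for $x,y\in S$ and $v\in H$,*
$$|Dw(x)v-Dw(y)v-\langle x-y,v\rangle_\alpha|\le\rho_\alpha|x-y|_\alpha|v|_\alpha. \tag{3.4}$$

*Proof.* Put $h=w-\frac12|\cdot|_\alpha^2$. By (3.2), both functions $\frac{\rho_\alpha}2|\cdot|_\alpha^2\pm h$ are convex. Let $P\subseteq S$ be a polytope, and mollify $h$ inside the relative interior of $P$. The Hessians $b$ of the mollifications satisfy $|b(v,v)|\le\rho_\alpha|v|_\alpha^2$. By polarization, $|b(u,v)|\le\rho_\alpha|u|_\alpha|v|_\alpha$.

Passing to the limit, we find that $w|_P$ has a Lipschitz derivative on the relative interior of $P$, and that this derivative satisfies (3.4). It extends continuously to $P$. Integration along segments and the continuity of $w$ give (3.3) on $P$.

Formula (3.3) determines $Dw(x)$ on the span of $P-x$. The functionals obtained from different polytopes containing $x$ are therefore compatible, and together they define $Dw(x)$ on $H$. □

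Give $W=\prod_\alpha W_\alpha$ the topology of uniform convergence. Each $w=(w_\alpha)\in W$ is a real-valued game in $\mathcal G(N,\rho)$. Its set $E(w)$ of Nash equilibria is nonempty by Lemma 2.1, and $E(w)\subseteq E$ by Proposition 3.1.

Given positive weights $p=(p_\alpha)$, put $\langle x,y\rangle_p=\sum_\alpha p_\alpha\langle x_\alpha,y_\alpha\rangle$. Let $\|\cdot\|_p$ be the associated norm and $d$ the diameter of $S$ in this norm. Let $\pi_\alpha v$ be obtained from $v$ by setting all blocks except $v_\alpha$ to zero. Since $S$ is a product, $\pi_\alpha H\subseteq H$. Define
$$V_w(x)v=\sum_\alpha p_\alpha Dw_\alpha(x)\pi_\alpha v,\qquad\gamma(w,x)=\sup_{y\in S}V_w(x)(x-y)\ge0 .$$

**Proposition 3.2.** *The following statements hold.*

(a) *$V_w(x)(x-y)$ is continuous in $(w,x,y)$ and affine in $w$. The function $\gamma$ is continuous, and it is convex in $w$.*

(b) *$E(w)=\{x:\gamma(w,x)=0\}$ and $E=\{x:\inf_{w\in W}\gamma(w,x)=0\}$.*

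(c) *If $\theta\ge0$ and $p^{\mathsf T}M\le\theta^2p^{\mathsf T}$ componentwise, then*
$$|(V_w(x)-V_w(y))v-\langle x-y,v\rangle_p|\le\theta\|x-y\|_p\|v\|_p\qquad(x,y\in S,\ v\in H). \tag{3.5}$$

*Proof.* (a) By (3.3), $V_w(x)(x-y)$ is a uniform limit of sums of difference quotients. These are continuous in $(w,x,y)$ and affine in $w$. The assertions about $\gamma$ follow because $S$ is compact.

(b) Put $R=\sum_\alpha p_\alpha R_\alpha(w_\alpha,x)$. Applying (3.3) to $v=\pi_\alpha(y-x)$ and summing gives
$$R\le\gamma(w,x)\le R/t+td^2\qquad(0<t\le1).$$
This proves the first identity. The second follows from it and Proposition 3.1, on taking the infimum over $w$ in the same estimate.

(c) By (3.4) and the Cauchy–Schwarz inequality, the left side of (3.5) is at most
$$\sum_\alpha p_\alpha\rho_\alpha|x-y|_\alpha\|v_\alpha\|\le\Big(\sum_\alpha p_\alpha\rho_\alpha^2|x-y|_\alpha^2\Big)^{1/2}\|v\|_p .$$
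The sum in parentheses equals $\sum_\beta(p^{\mathsf T}M)_\beta\|x_\beta-y_\beta\|^2$, which is at most $\theta^2\|x-y\|_p^2$. □

## 4. Path Connectedness and Connectedness of Equilibrium Sets

The first proof uses approximate scalarization, in the spirit of Peleg's theorem on efficient sets [14].

**Theorem 4.1.** *If $r(N,\rho)<1$, then the equilibrium set of every game in $\mathcal G(N,\rho)$ is an absolute retract. In particular, it is contractible and path connected.*

*Proof.* Put $p^{\mathsf T}=\mathbf 1^{\mathsf T}\sum_{k\ge0}M^k$. Then $p^{\mathsf T}M=p^{\mathsf T}-\mathbf 1^{\mathsf T}$, so (3.5) holds with some $\theta<1$. Taking $v=x-y$ gives
$$(1-\theta)\|x-y\|_p^2\le(V_w(x)-V_w(y))(x-y)\le\gamma(w,x)+\gamma(w,y).$$
Hence $E(w)$ is a single point $\zeta(w)\in E$, and
$$(1-\theta)\|x-\zeta(w)\|_p^2\le\gamma(w,x)\qquad(x\in S). \tag{4.1}$$
Taking $x=\zeta(w')$ and letting $w\to w'$ shows that $\zeta$ is continuous.

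By Proposition 3.2, the sets
$$O_w=\{(x,t)\in E\times(0,1]:\ \gamma(w,x)<(1-\theta)t^2\},\qquad w\in W,$$
form an open cover of $E\times(0,1]$. Choose a locally finite partition of unity $(\xi_i)$ with $\xi_i$ supported in $O_{w^i}$, and put $\omega=\sum_i\xi_iw^i$. Then $\omega:E\times(0,1]\to W$ is continuous. Since $\gamma$ is convex in $w$, we have $\gamma(\omega(x,t),x)<(1-\theta)t^2$.

Define $\Theta(x,t)=\zeta(\omega(x,t))$ for $t>0$, and $\Theta(x,0)=x$. By (4.1), $\|\Theta(x,t)-x\|_p\le t$. Thus $\Theta:E\times[0,1]\to E$ is continuous.

Given an open cover $\mathcal U$ of $E$, choose a continuous function $\varepsilon:E\to(0,1]$ such that the closed ball in $E$ with centre $x$ and radius $\varepsilon(x)$ always lies in a member of $\mathcal U$. Each track of the homotopy $\Theta(x,t\varepsilon(x))$ then lies in a member of $\mathcal U$. This homotopy joins the identity to a map that factors through $W$, so Theorem 2.1 applies. □

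When $r=1$, estimate (4.1) is lost, and we can no longer approximate a given equilibrium by points of the sets $E(w)$. Instead, we join it by a segment of equilibria to a limit of such points.

**Theorem 4.2.** *If $r(N,\rho)\le1$, then the equilibrium set of every game in $\mathcal G(N,\rho)$ is connected.*

*Proof.* Assume first that $M$ is irreducible. This means that no nonempty proper set $\Lambda'\subset\Lambda$ contains $N_\alpha$ for all $\alpha\in\Lambda'$. The Perron–Frobenius theorem [2] gives $p>0$ with $p^{\mathsf T}M=rp^{\mathsf T}$, so (3.5) holds with $\theta=1$. Thus $V_w(x)-V_w(y)$ is a bounded functional, represented by a vector in the completion of $H$ within distance $\|x-y\|_p$ of $x-y$. Expanding the square yields
$$\|V_w(x)-V_w(y)\|_p^2\le2(V_w(x)-V_w(y))(x-y). \tag{4.2}$$
In particular, $V_w$ is monotone.

We claim that, for $\varepsilon\ge0$ and $x,y\in S$,
$$\gamma(w,x)\le\varepsilon,\quad V_w(y)(y-x)\le\varepsilon\quad\Longrightarrow\quad\gamma(w,z)\le2\varepsilon+2d\sqrt\varepsilon\ \text{ for all }z\in[x,y]. \tag{4.3}$$
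Indeed, let $z=x+t(y-x)$. Monotonicity gives $V_w(z)(z-x)\le tV_w(y)(y-x)\le\varepsilon$. Also $V_w(x)(x-z)\le\varepsilon$, so (4.2) gives $\|V_w(z)-V_w(x)\|_p\le2\sqrt\varepsilon$. For every $u\in S$,
$$V_w(z)(z-u)=V_w(z)(z-x)+V_w(x)(x-u)+(V_w(z)-V_w(x))(x-u)\le2\varepsilon+2d\sqrt\varepsilon .$$
This proves (4.3).

With $\varepsilon=0$, (4.3) shows that each $E(w)$ is convex. The map $w\mapsto E(w)$ has closed graph by Proposition 3.2. By Lemma 2.2, the set $E_0=\bigcup_wE(w)$ is connected. Since $E_0\subseteq E$, the set $E\cap\operatorname{cl}E_0$ is connected too.

Let $x\in E$. Choose $w^j\in W$ with $\gamma(w^j,x)\le4^{-j}$ for $j\ge1$. Put
$$\bar w^k=\frac{\sum_{j=1}^k2^jw^j}{\sum_{j=1}^k2^j},$$
and choose $y^k\in E(\bar w^k)$. For fixed $k$, let $b_j=V_{w^j}(y^k)(y^k-x)$. Since $\gamma(\bar w^k,y^k)=0$, we have $\sum_{j\le k}2^jb_j\le0$. By monotonicity,
$$b_j\ge V_{w^j}(x)(y^k-x)\ge-4^{-j}.$$
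Consequently $2^jb_j\le\sum_{i\ge1}2^{-i}=1$ for all $j\le k$.

Let $y\in\operatorname{cl}E_0$ be a cluster point of $(y^k)$. By continuity, $V_{w^j}(y)(y-x)\le2^{-j}$ for every $j$. Now (4.3) with $\varepsilon=2^{-j}$ shows that $\gamma(w^j,z)\to0$ for all $z\in[x,y]$. Hence $[x,y]\subseteq E$. Every point of $E$ is thus joined within $E$ to $E\cap\operatorname{cl}E_0$, and $E$ is connected.

For general $M$, we use induction on $n$. The case $n=1$ is irreducible. If $M$ is reducible, split $\Lambda$ into nonempty sets $\Lambda'$ and $\Lambda''$ with $N_\alpha\subseteq\Lambda'$ for $\alpha\in\Lambda'$. The players in $\Lambda'$ form a game with equilibrium set $E'$. When their profile $x'$ is fixed, the other players form a game with equilibrium set $E''(x')$. The matrices of these games are the diagonal blocks of the block triangular matrix $M$, so their spectral radii are at most $1$. By induction, $E'$ and all sets $E''(x')$ are connected. Moreover,
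$$E=\bigcup_{x'\in E'}\{x'\}\times E''(x').$$

Fix $w\in W$, and let $K(x')$ be the equilibrium set of the real-valued game $(w_\alpha(x',\cdot))_{\alpha\in\Lambda''}$. It is nonempty, it is connected by induction, and it lies in $E''(x')$ by Proposition 3.1. The map $K$ has closed graph. By Lemma 2.2, its graph over $E'$ is a connected subset of $E$. This subset meets every connected set $\{x'\}\times E''(x')$, so $E$ is connected. □

## 5. Sharpness of the Threshold

In this section $r=r(N,\rho)\ge1$, the cone $C$ is the nonnegative orthant of $Y=\mathbb R^m$, and $e=(1,\dots,1)$.

Some irreducible principal submatrix of $M$ has spectral radius $r$. Give each player outside this submatrix the strategy set $\{0\}$ and the loss $\frac12|z|_\alpha^2e$. These players have no effect, so we may assume that $M$ is irreducible. Since all $\rho_\alpha<1$, there are at least two players, and we number them so that $2\in N_1$.

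Choose $a_\alpha>0$ such that $(a_\alpha^2)$ is a right Perron eigenvector of $M$. With $s_\alpha=(\sum_{\beta\in N_\alpha}a_\beta^2)^{1/2}$, this means that
$$a_\alpha/s_\alpha=\rho_\alpha/\sqrt r .$$
Let $Q^\alpha$ be the reflection of $\mathbb R^{N_\alpha}$ that exchanges the $\alpha$th coordinate vector and the unit vector $(a_\beta/s_\alpha)_\beta$. Define
$$f_\alpha(z)=\frac12|z|_\alpha^2-\frac{a_\alpha}{2s_\alpha}\sum_{\beta,\beta'\in N_\alpha}Q^\alpha_{\beta\beta'}\langle z_\beta,z_{\beta'}\rangle. \tag{5.1}$$
Since $Q^\alpha$ is symmetric with norm $1$, the function $f_\alpha$ satisfies (3.2) with parameter $\rho_\alpha/\sqrt r\le\rho_\alpha$.

Given a nonempty compact convex set $Z\subseteq X$, put $Z_\alpha=a_\alpha Z$ and write $z_\alpha=a_\alpha x_\alpha$. We call $z$ *diagonal* if $x_1=\dots=x_n$, and we then identify it with the common value $x\in Z$.

**Lemma 5.1.** *Let each player $\alpha\ne1$ have the loss $f_\alpha e$. None of these players can improve at $z$ if and only if $z$ is diagonal. At every diagonal profile, $\nabla_{z_1}f_1=0$.*

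*Proof.* From (5.1),
$$\nabla_{z_\alpha}f_\alpha(z)=a_\alpha(x_\alpha-\bar x_\alpha),\qquad\text{where }\ \bar x_\alpha=s_\alpha^{-2}\sum_{\beta\in N_\alpha}a_\beta^2x_\beta\in Z .$$
All these gradients vanish at diagonal profiles.

Conversely, if $\alpha\ne1$ cannot improve, then $\langle x_\alpha-\bar x_\alpha,y-x_\alpha\rangle\ge0$ for all $y\in Z$. Taking $y=\bar x_\alpha$ gives $x_\alpha=\bar x_\alpha$. Suppose that this holds for all $\alpha\ne1$ and that $\max_\alpha\|x_\alpha-x_1\|>0$. The set of indices attaining the maximum does not contain $1$, and it contains $N_\alpha$ whenever it contains $\alpha$. This contradicts irreducibility. □

When $r=1$, the function $f_1$ already uses the whole allowance $\rho_1$, but we can still add linear terms.

**Theorem 5.1.** *Let $r(N,\rho)\ge1$, and let $K\subset\mathbb R^k$ be nonempty and compact, where $k\ge1$. There is a game in $\mathcal G(N,\rho)$, with $X=\mathbb R^{k+2}$, $Y=\mathbb R^{k+1}$ and single-valued quadratic losses, such that a proper subset of $E$ is homeomorphic to $K\times[-1,1]$ and is a union of path components of $E$. In particular, $E$ is not path connected.*

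*Proof.* Let $\Delta$ be a simplex with vertices $v_0,\dots,v_k$ whose interior contains $K$. The set
$$\Gamma=(K\times[-1,1])\cup\Big\{\Big(s,\sin\frac1{\operatorname{dist}(s,K)}\Big):s\in\Delta\setminus K\Big\}$$
is compact. No path in $\Gamma$ can leave $K\times[-1,1]$. Otherwise, arbitrarily soon after an exit time, the distance to $K$ would take all small positive values, and the last coordinate would take both values $\pm1$. It therefore suffices to obtain $E\cong\Gamma$.

Put $\iota(s,\tau)=(s,\|s\|^2,\tau)$ and $Z=\operatorname{conv}\iota(\Gamma)$. For $v\in\Delta$, define $\lambda_v(s,\sigma,\tau)=\sigma-2\langle v,s\rangle$. Give the players $\alpha\ne1$ the losses of Lemma 5.1, and give player $1$ the loss
$$\big(f_1(z)+\lambda_{v_i}(x_1)\big)_{i=0}^k .$$
The game belongs to $\mathcal G(N,\rho)$ by Example 3.2(a).

The components of this loss are convex. Hence player $1$ has no strict improvement exactly when $z_1$ minimizes a convex combination of them, that is, a function $f_1+\lambda_v(x_1)$ with $v\in\Delta$. By Lemma 5.1, $E$ consists of the diagonal profiles $x$ that minimize some $\lambda_v$ on $Z$. Since
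$$\lambda_v(\iota(s,\tau))=\|s-v\|^2-\|v\|^2,$$
the minimizers of $\lambda_v$ form the convex hull of $\{\iota(v,\tau):(v,\tau)\in\Gamma\}$. The latter set is already a point or a segment. Thus $E$ is identified with $\iota(\Gamma)$. □

When $r>1$, there is also room for a small bilinear term.

**Theorem 5.2.** *Let $r(N,\rho)>1$, and let $T$ be a nonempty Polish space. There is a game in $\mathcal G(N,\rho)$, with $X=\ell^2$, $Y=\mathbb R^2$ and losses that are quadratic polynomials in every scenario, such that $E$ is homeomorphic to $T$. If $T$ is compact, one can take $Y=\mathbb R$ and a single scenario. If $T$ embeds in $\mathbb R^k$, one can take $X=\mathbb R^{2k+3}$.*

*Proof.* Embed $T$ in a compact set $K\subset\ell^2$ so that $0\in T$. Since $T$ is completely metrizable, it is a $G_\delta$ subset of $K$. Write $K\setminus T=\bigcup_{j\ge1}K_j$ with compact, possibly empty, sets $K_j$. Then
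$$\Omega=(K\times\{0\})\cup\bigcup_{j\ge1}\big(K_j\times\{1/j\}\big)$$
is compact. Let $X=\ell^2\times\ell^2\times\mathbb R^3\cong\ell^2$, and write its points as $x=(x^1,\dots,x^5)$. Put
$$\iota(s,\tau)=\big(s,\ \|s\|^2s,\ \|s\|^2,\ \|s\|^4,\ \tau\|s\|^2\big),\qquad Z=\operatorname{cl}\operatorname{conv}\iota(\Omega).$$
The set $Z$ is compact and contains $0$. Each of its points has the form $\int\iota\,d\nu$ for a probability measure $\nu$ on $\Omega$.

We first define the bilinear term. The function
$$\chi(y,x)=y^4-2\langle y^2,x^1\rangle+y^3x^3-y^5x^3+2y^3x^5$$
is linear in $y$ and affine in $x$, and
$$\chi(\iota(s,\tau),\iota(t,\sigma))=\|s\|^2\|s-t\|^2+(2\sigma-\tau)\|s\|^2\|t\|^2. \tag{5.2}$$
For $x=\int\iota\,d\nu$, symmetrization gives
$$\chi(x,x)=\frac12\iint\Big[(\|s\|^2+\|t\|^2)\|s-t\|^2+(\sigma+\tau)\|s\|^2\|t\|^2\Big]\,d\nu(s,\tau)\,d\nu(t,\sigma).$$
Both terms are nonnegative. If the integral vanishes, the first term forces $\nu$ to be concentrated over a single point $s$, and the second then forces $x^5=0$. Hence, for $x\in Z$,
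$$\chi(x,x)\ge0,\quad\text{with equality if and only if }x=\iota(s,0)\text{ for some }s\in K. \tag{5.3}$$
Since $\rho_1/\sqrt r<\rho_1$ and $1,2\in N_1$, we can choose $\varepsilon>0$ so small that
$$\tilde f(z)=f_1(z)+\varepsilon\chi(x_1,x_2)$$
satisfies (3.2) with parameter $\rho_1$.

Next we define the uncertainty. Let $(t_i)$ be a dense sequence in $K$. For $y=\int\iota\,d\nu\in Z$, put
$$\lambda_i(y)=y^4-2\langle y^2,t_i\rangle+\|t_i\|^2y^3=\int\|s\|^2\|s-t_i\|^2\,d\nu(s,\tau)\ge0 .$$
Choose nonzero smooth functions $\psi_i\ge0$ on the circle $\mathbb R/2\pi\mathbb Z$, with pairwise disjoint supports in $(0,\pi/2)$, such that
$$\sum_i\big(1+\max_Z\lambda_i\big)\big(\|\psi_i\|_\infty+\|\psi_i'\|_\infty+\|\psi_i''\|_\infty\big)<1 .$$
For $y\in Z$, the function $h_y=1-\sum_i\lambda_i(y)\psi_i$ is of class $C^2$, with $h_y>0$ and $h_y+h_y''>0$. It is therefore the support function of a planar convex body $P(y)$ containing the origin [17]. The boundary of $P(y)$ is traced by
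$$c_y(\vartheta)=h_y(\vartheta)(\cos\vartheta,\sin\vartheta)+h_y'(\vartheta)(-\sin\vartheta,\cos\vartheta).$$
Since $h_y$ is continuous and affine in $y$, the map $P$ is continuous and has the property required in Example 3.2(a).

Let $U=[0,1]\times[0,2\pi]$ and
$$g_1(z,(\eta,\vartheta))=\tilde f(z)e+\eta\,c_{x_1}(\vartheta).$$
This is quadratic in $z$, and $F_1(z)=\tilde f(z)e+P(x_1)$. With the losses of Lemma 5.1 for the other players, the game belongs to $\mathcal G(N,\rho)$.

Every $P(y)$ has the bounding box $[-1,1]^2$. Thus $P(y)+v\subseteq P(y')$ forces $v=0$. Comparing support functions, we obtain
$$F_1(z')\preceq F_1(z)\iff\tilde f(z')\le\tilde f(z)\ \text{ and }\ \lambda_i(x_1')\le\lambda_i(x_1)\text{ for all }i .$$
For $x\in Z$, consider the convex set
$$L(x)=\{y\in Z:\lambda_i(y)\le\lambda_i(x)\text{ for all }i\}.$$
As $\tilde f$ is strictly convex in $z_1$, player $1$ cannot improve at $z$ exactly when $z_1$ minimizes $\tilde f(\cdot,z_{-1})$ on $a_1L(x_1)$. By Lemma 5.1 and the first-order optimality condition, $E$ consists of the diagonal profiles $x$ such that
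$$\chi(y,x)\ge\chi(x,x)\qquad\text{for all }y\in L(x). \tag{5.4}$$

It remains to solve (5.4). We have $0\in L(x)$ and $\chi(0,x)=0$. By (5.3), every solution has the form $x=\iota(t,0)$ with $t\in K$, and for such points $\chi(x,x)=0$.

If $t\in K_j$, then $t\ne0$ and $y=\iota(t,1/j)\in L(x)$. By (5.2), $\chi(y,x)=-\|t\|^4/j<0$, so (5.4) fails.

Suppose that $t\in T$ and $y=\int\iota\,d\nu\in L(x)$. Letting $t_i\to t$ in the inequalities $\lambda_i(y)\le\|t\|^2\|t-t_i\|^2$ gives
$$\int\|s\|^2\|s-t\|^2\,d\nu(s,\tau)=0 .$$
Thus $\nu$ is concentrated over $0$ and $t$. Both points belong to $T$, so the only points of $\Omega$ over them are $(0,0)$ and $(t,0)$. Hence $y\in[0,x]$ and $\chi(y,x)=0$, so (5.4) holds.

Therefore $E$ is identified with $\iota(T\times\{0\})$, which is homeomorphic to $T$.

If $T$ is compact, take $K=T$, $Y=\mathbb R$ and $g_1=\tilde f$. The equilibrium condition is then (5.4) with $Z$ in place of $L(x)$. By (5.2), $\chi\ge0$ on $Z\times Z$, so (5.3) again shows that the solutions are the points $\iota(t,0)$ with $t\in T$. If $T$ embeds in $\mathbb R^k$, use a bounded copy of $T$ in $\mathbb R^k$ and replace $\ell^2$ by $\mathbb R^k$. □

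Combining Lemma 2.1 with Theorems 4.1, 4.2, 5.1 and 5.2 gives the full trichotomy.

**Corollary 5.1.** *Let $N$ be any network and let $\rho\in(0,1)^n$.*

(a) *All games in $\mathcal G(N,\rho)$ have path connected equilibrium sets if and only if $r<1$. In that case these sets are absolute retracts.*

(b) *All games in $\mathcal G(N,\rho)$ have connected equilibrium sets if and only if $r\le1$.*

(c) *If $r>1$, the equilibrium sets of the games in $\mathcal G(N,\rho)$ are, up to homeomorphism, exactly the nonempty Polish spaces.*

*For the complete network with $n\ge2$ and $\rho_\alpha=(\kappa-1)/(\kappa+1)$ for all $\alpha$, the value $r=1$ corresponds to $\kappa=(\sqrt n+1)/(\sqrt n-1)$.*

The last example shows that, on the complete network, the threshold for connectedness does not improve when all players share one loss.

**Example 5.1.** Let $N_\alpha=\Lambda$ and $\rho_\alpha=\rho>1/\sqrt n$ for all $\alpha$. Take $a_\alpha=1$ and $Z=[0,1]$. Let $K\subseteq[0,1]$ be a compact set containing $0$, and let $\psi\ge0$ be a smooth function with zero set $K$. Give every player the loss $G=(G_1,\dots,G_n)$, where
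$$G_\alpha(z)=f_\alpha(z)+\varepsilon\int_0^{z_\alpha}\psi(t)\,dt+b\sum_{\beta\ne\alpha}z_\beta .$$
For small $\varepsilon>0$, the map $G$ is $\rho$-pinched. For large $b$, we have $\partial_\alpha G_\beta>0$ on $S$ whenever $\beta\ne\alpha$. Player $\alpha$ can then improve exactly when $z_\alpha>0$ and
$$\partial_\alpha G_\alpha(z)=z_\alpha-\frac1n\sum_\beta z_\beta+\varepsilon\psi(z_\alpha)>0 .$$
This derivative is nonpositive when $z_\alpha=0$. Thus $z\in E$ if and only if all $n$ of these derivatives are nonpositive. Their sum is $\varepsilon\sum_\alpha\psi(z_\alpha)\ge0$, so $E=\{(t,\dots,t):t\in K\}$. In particular, $E$ can be a Cantor set.

## 6. Conclusions

Strict convexity of the losses in the whole profile does not make the set of robust Nash equilibria path connected. For continuous pinched losses on compact convex subsets of a Hilbert space, the conclusion of [9, Theorem 5.1] is guaranteed exactly when $r<1$, and in that range it improves to the absolute retract property. At $r=1$, connectedness survives but path connectedness can fail. For $r>1$, the only topological restrictions are that the equilibrium set is nonempty and Polish. We have not classified the connected spaces that occur at $r=1$, and we leave this problem open.
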